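# A Short Proof of the Regret Bound for Error-Correcting Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Beygelzimer, Langford and Ravikumar that error-correcting tournaments reduce $k$-class classification to binary classification with a constant regret ratio. The original argument relies on a fault-tolerant comparator network for one of its two bounds and on a computer check for the other. Here both bounds come from one induction on the rounds, and the restriction $k\le 2^{62}$ disappears.

We also make explicit two conventions on the pairings that the original proof uses, and show that the statement is false without them.

## 1. Introduction

In multiclass classification, one sees an instance $x$ and must name the most probable of $k$ labels. A reduction hands this task to binary classifiers. It is judged by its *regret ratio*, the factor by which the excess error of the multiclass predictor can exceed the average excess error of the binary ones.

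Beygelzimer, Langford and Ravikumar [2] obtained a constant ratio with the *$m$-elimination tournament*. It runs $m$ single-elimination brackets in overlapping rounds and then holds a weighted playoff among their winners. Let $\lceil m\rceil_2$ be $m$ rounded up to a power of two. Their main theorem [2, Theorem 8] bounds the ratio by

$$2+\frac{\lceil m\rceil_2}{m}+\frac{k}{2m}\qquad\text{for } m\ge2,\ k>2,$$

and by

$$4+\frac{2\ln k}{m}+2\sqrt{\frac{\ln k}{m}}\qquad\text{for } k\le2^{62},\ m\le4\log_2k.$$

The second bound equals $5.5$ at $m=4\ln k$.

Theirs is the only proof we know of. It first bounds the ratio by $d/m$, where $d$ is a weighted count of the rounds, using one induction over a bracket and another over the playoff. The harder task is to bound $d$. In the first case, this is delegated to the minimum finding networks of Denejko, Diks, Pelc and Piotrów [4]. In the second, labels are allowed to split into fractions and a Chernoff bound is applied. The resulting formula is then compared by computer with the true process, for $k$ up to $2^{62}$.

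This leaves two questions.

1. Can the rounding be controlled by hand, for every $k$? A bracket holding an odd number of labels leaves one idle, and these delays accumulate. For a related chip-halving process, Cooper and Ellis [3] bound the discrepancy from the fractional version through detailed binomial estimates.
2. Can a single schedule, with a single analysis, give both bounds?

The answer to both is yes, and no discrepancy estimate is needed. The idea is to count labels cumulatively. If $S_i$ labels remain in the first $i$ brackets, a round replaces $S_i$ by the average of $S_i$ and $S_{i-1}$, rounded up. It is enough to write down an upper bound that survives this operation. A linear function does so and gives the first case. For the second we use a linear function plus an exponential: the linear part pays for the rounding, and the exponential part gives the logarithmic dependence on $k$.

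The tournament, the schedule, and the plan of passing through $d/m$ are from [2]. Our token argument for $d/m$ unrolls the two inductions given there. The exponential term is the usual Chernoff weight, and comparing a halving process with shifts of a fixed sequence is in the spirit of Berlekamp's tables for coding with feedback [1]. The proof invokes no outside result.

**Paper overview.** Section 2 fixes notation. Section 3 describes the tournament and proves the theorem. Section 4, which the proof does not depend on, shows why the two pairing conventions are needed.

## 2. Preliminaries

Let $D$ be a distribution on $X\times\{1,\dots,k\}$ with $k\ge2$, and write $p_y=D(y\mid x)$. The *regret* of a classifier $F$ is its error rate minus the least possible error rate:

$$\operatorname{reg}(F,D)=\mathbf E_x\Big[\max_y p_y-p_{F(x)}\Big].$$

The same definition applies to binary problems. We write $(s)_+=\max(s,0)$ and $L=\ln k$. Throughout, $m$ is a positive integer, so $\lceil m\rceil_2\le2m-1$.

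## 3. Error-Correcting Tournaments

### 3.1. Algorithm Description

A tournament $T$ is played among the labels separately for each instance $x$. Each match $n$ has a binary classifier $f_n$, which looks at $x$ and picks one of the two inputs of the match. The overall winner is the prediction $T(f)(x)$.

The first phase has $m$ *brackets*, each a single-elimination tournament on all $k$ labels. No label plays twice in a round, and every match has weight 1. In the *greedy schedule*, all labels start in bracket 1, and each round proceeds as follows.

- Every bracket pairs up the labels it currently holds, in any way, leaving one idle if their number is odd.
- The losers move on to the next bracket.
- If a bracket has just played its $(k-1)$st match, the winner of that match wins the bracket and moves on too.

Labels that move on from bracket $m$ leave the phase.

The second phase is a single-elimination playoff with $\lceil\log_2m\rceil$ rounds among the $m$ bracket winners. A label enters once for each bracket it won. Each entrant starts with *charge* 1, and the winner of a match adds the loser's charge to its own. A match between equal labels has weight 0. Any other match has weight equal to the loser's charge, as in the proof of [2, Theorem 8]. Our argument also allows any weight between this and the larger of the two charges.

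The *importance depth* $d$ is the sum, over the rounds of both phases, of the largest weight that can occur in the round. Thus a match of weight $w$ counts as $w$ consecutive games.

With $f$ fixed, the inputs and the weight $w_n$ of match $n$ are functions of $x$. An example $(x,y)$ has importance $w_n$ at $n$ if $y$ is one of the inputs, and importance 0 otherwise. Its binary label says which input is $y$. Let $W_n$ be the expected importance at $n$, and let $D'_n$ be the distribution of these binary examples, reweighted in proportion to importance [5]. The *total* and *average* binary regrets are

$$R=\sum_nW_n\operatorname{reg}(f_n,D'_n),\qquad \operatorname{reg}(f,D')=\frac{R}{\sum_nW_n},$$

where matches with $W_n=0$ contribute nothing.

The theorem in [2] is worded for all tournaments. Its proof, however, bounds the depth only for efficient schedules, and it takes each example to be used at most once per round (see the proof of Theorem 7 there). We state these conventions as follows.

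**(A)** The first phase is greedy, or takes no more rounds than the greedy schedule.

**(B)** No label is in two matches of positive weight in the same round.

Condition (B) is automatic in the first phase. It can always be arranged in the second by pairing equal labels with each other first, in every round. Those pairings depend on $x$; we study only regret here, and not running time. The sole use of (B) is to pass from the regret per round $R/d$, which is the quantity that the argument in [2] works with, to $\operatorname{reg}(f,D')$.

### 3.2. Regret Analysis

**Theorem 1** *(Main Theorem).* *Let $T$ be an $m$-elimination tournament satisfying (A), and let $\rho$ be either of*

$$
\begin{cases}
2+\dfrac{\lceil m\rceil_2}{m}+\dfrac{k}{2m}&\text{for any } k\ge2 \text{ and } m\ge1,\\[2ex]
4+\dfrac{2\ln k}{m}+2\sqrt{\dfrac{\ln k}{m}}&\text{for any } k\ge2 \text{ and } m\le9\ln k.
\end{cases}
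$$

*For every distribution $D$ and all binary classifiers $f$, we have $\operatorname{reg}(T(f),D)\le\rho R/d$. If $T$ also satisfies (B), then*

$$\operatorname{reg}(T(f),D)\le\rho\,\operatorname{reg}(f,D').$$

Since $4\log_2k<5.8\ln k$, both ranges contain the original ones.

**Proof.** Fix $x$. If match $n$ has winner $u$ and loser $v$, put $r_n=w_n(p_v-p_u)_+$. The weighted error of this decision is $w_np_v$, and that of the best decision is $w_n\min(p_u,p_v)$. Their difference is $r_n$. Error rates under $D'_n$ are expected weighted errors divided by $W_n$, so $R=\mathbf E_x\sum_nr_n$.

In each bracket, give one token to a most probable label. Whenever its holder loses, in that bracket or later in the playoff, the token passes to the winner. Each bracket winner therefore brings one token to the playoff, where an entrant always holds as many tokens as its charge. All $m$ tokens end with $T(f)(x)$.

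Let a token held by label $y$ be worth $p_y$. A match between distinct labels moves at most $w_n$ tokens from $v$ to $u$, so it lowers the total worth by at most $r_n$. A match between equal labels leaves the total unchanged. Hence

$$m\Big(\max_yp_y-p_{T(f)(x)}\Big)\le\sum_nr_n.$$

Taking expectations gives $\operatorname{reg}(T(f),D)\le R/m$, whatever the schedule. Theorem 4 below shows that $d\le\rho m$ under (A), which proves the first claim.

Under (B), the importances of any one example add up to at most $d$. Thus $\sum_nW_n\le d$, and so $R/d\le\operatorname{reg}(f,D')$. ∎

### 3.3. Depth Analysis

Let $S_i(t)$ be the number of labels in brackets $1,\dots,i$ after $t$ greedy rounds. Then $S_0(t)=0$, and $S_i(0)=k$ for $i\ge1$. The length $\tau$ of the greedy schedule is the first $t$ with $S_m(t)=0$.

In one round, bracket $i$ sends on $\lfloor(S_i-S_{i-1})/2\rfloor$ losers. This leaves $\lceil(S_i+S_{i-1})/2\rceil$ labels in the first $i$ brackets. If just one is left, the other $k-1$ have lost in bracket $i$, so it is the winner and moves on as well. Therefore

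$$
S_i(t+1)=\begin{cases}\lceil\sigma/2\rceil&\text{if }\sigma\ge3,\\ 0&\text{if }\sigma\le2,\end{cases}
\qquad\text{where }\sigma=S_i(t)+S_{i-1}(t).\tag{1}
$$

We bound these counts by a fixed profile $g$ that slides forward one bracket every $a/2$ rounds.

**Lemma 2** *(Comparison).* *Let $a\ge2$ be an integer. Let $g:\mathbb Z\to\mathbb Z_{\ge0}$ satisfy $g(j)=0$ for $j\le0$, $g(1)=g(2)=2$, and*

$$g(j)+g(j-a)\le2g(j-2)\qquad\text{for all } j\ge3.\tag{2}$$

*If $J$ is an integer such that $g(j)\ge k$ for all $j\ge J$, then $\tau\le\big(J+a(m-1)+1\big)/2$.*

**Proof.** We show by induction on $t$ that

$$S_i(t)\le g\big(J+a(i-1)-2t\big)\qquad(0\le i\le m).$$

This is clear if $i=0$ or $t=0$. For the step, let $i\ge1$ and $j=J+a(i-1)-2t$, so that $\sigma\le g(j)+g(j-a)$ in (1). If $j\le2$, then $\sigma\le2$ and $S_i(t+1)=0$. If $j\ge3$, then $\lceil\sigma/2\rceil\le g(j-2)$ by (2), since $g(j-2)$ is an integer. This completes the induction.

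At $t=\lceil(J+a(m-1))/2\rceil$, the bound gives $S_m(t)=0$. ∎

**Lemma 3** *(Greedy Depth Bound).* *For all $k\ge2$ and $m\ge1$,*

$$\tau\le\min\Big\{2m+\tfrac k2,\quad 4m+2L+2,\quad \tfrac52m+\tfrac72L+2\Big\}.$$

**Proof.** For the first bound, apply Lemma 2 with $a=4$, $J=k$, and $g(j)=2\lceil j/2\rceil$ for $j\ge-1$. Condition (2) holds with equality.

For the other two, take $(a,z)=(8,e^{1/4})$ and $(a,z)=(5,e^{1/7})$, respectively. In both cases $a\ge5$ and $z^2+z^{2-a}\le2$, the two sums being less than $1.65+0.23$ and $1.34+0.66$. Keep the prescribed values of $g$ for $j\le1$, and put

$$g(j)=j+\lfloor z^{\,j-7}\rfloor\qquad(j\ge2).$$

The values $g(1),\dots,g(6)$ are $2,2,3,4,5,6$. So for $j=3,4,5,6$, the left side of (2) is at most $3,4,5,8$, while the right side is $4,4,6,8$.

For $j\ge7$ we have $g(j-a)\le j-5+z^{\,j-a-7}$. This follows from the formula for $g$ when $j-a\ge2$, and from $g(j-a)\le2$ otherwise. Hence

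$$
\begin{aligned}
g(j)+g(j-a)&\le2j-5+z^{\,j-9}\big(z^2+z^{2-a}\big)\\
&\le2\big(j-2+z^{\,j-9}\big)-1\\
&<2g(j-2)+1.
\end{aligned}
$$

Both ends are integers, so (2) holds.

Lemma 2 with $J=\lceil7+\log_zk\rceil$ now gives

$$\tau\le\frac{am+\log_zk+9-a}{2}\le\frac{am+\log_zk}{2}+2.$$

Substituting $\log_zk=4L$ and $\log_zk=7L$ gives the two bounds. ∎

It remains to add the playoff.

**Theorem 4** *(Importance Depth Bound).* *Under (A), $d\le\rho m$ for either value of $\rho$ in Theorem 1.*

**Proof.** Charges at most double in each playoff round, so the weights in round $h$ are at most $2^{h-1}$. Summing over $h\le\lceil\log_2m\rceil$ gives

$$d\le\tau+\lceil m\rceil_2-1.$$

The first case follows from $\tau\le2m+k/2$.

For the second case, $\lceil m\rceil_2-1\le2m-2$, so it suffices to show that

$$\tau\le2m+2L+2\sqrt{mL}+2.\tag{3}$$

If $m\le L$, then $m\le\sqrt{mL}$, and the second bound of Lemma 3 gives (3). If $L\le m\le9L$, the right side of (3) minus the third bound of Lemma 3 equals

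$$\tfrac12\big(\sqrt m-\sqrt L\big)\big(3\sqrt L-\sqrt m\big)\ge0,$$

so (3) holds again. ∎

## 4. Necessity of the Pairing Conventions

The bound on $\operatorname{reg}(T(f),D)/\operatorname{reg}(f,D')$ fails if either (A) or (B) is simply omitted. Both counterexamples use two instances.

- On $x_0$, which has probability $\epsilon$, label 1 is certain to be correct but loses its first match in every bracket.
- On $x_1$, which has probability $1-\epsilon$, every match is won by a most probable input.

Then $\operatorname{reg}(T(f),D)=\epsilon$ and $R=\epsilon m$. The regret ratio is therefore $\sum_nW_n/m\ge(1-\epsilon)V/m$, where $V$ is the expected total importance of an example given $x_1$.

**Without (A).** Play the brackets one after another. In each, label 1 meets label 2, the winner meets label 3, and so on. If label 1 is certain on $x_1$, then $V=m(k-1)$. As $\epsilon\to0$ the ratio approaches $k-1$, which exceeds both bounds for fixed $m$ and large $k$.

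**Without (B).** Let $k=3$ and $m=2^h$, with a greedy first phase and a fixed complete binary tree for the playoff. Let $p_1=p_2=1/2$ on $x_1$. Either of these two labels can be made to win any bracket, and any match between them. We can thus give every playoff match left input 1 and right input 2. Each of the $h$ playoff rounds then contributes $m/2$ to $V$. The ratio is at least $(1-\epsilon)h/2$, which is unbounded in $h$, whereas the first value of $\rho$ is $3+3/(2m)$. The bound in terms of $R/d$ in Theorem 1 still applies to this tournament.

## References

[1] E. R. Berlekamp. *Block Coding with Noiseless Feedback.* PhD thesis, MIT, 1964.

[2] A. Beygelzimer, J. Langford and P. Ravikumar. Error-correcting tournaments. arXiv:0902.3176. Conference version in *Algorithmic Learning Theory*, 247–262, 2009. Theorem numbers refer to the arXiv version.

[3] J. N. Cooper and R. B. Ellis. Linearly bounded liars, adaptive covering codes, and deterministic random walks. arXiv:0909.0029, 2009.

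[4] P. Denejko, K. Diks, A. Pelc and M. Piotrów. Reliable minimum finding comparator networks. *Fundamenta Informaticae* 42(3–4), 2000.

[5] B. Zadrozny, J. Langford and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. In *IEEE International Conference on Data Mining*, 2003.
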